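# Hierarchy Recovery from Noisy Similarities Beyond Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cluster is valid if each of its members is more similar to every other member than to any outsider. The valid clusters form a tree, the finest valid hierarchy, which pruned linkage computes from exact similarities. We determine how much of this tree can be recovered when each similarity among $n$ items is observed once, with independent noise of level $\sigma$, and no structure is imposed on the true similarities. We construct one tree that, with high probability, (i) contains, without any misplaced item, every valid cluster whose size $m$ and margin $\gamma$ satisfy $m\gamma^2\gtrsim\sigma^2\log n$, and (ii) contains only clusters that are valid on average, so that pure noise yields a star tree. For Gaussian noise and any given size $m\le n/2$, we locate the sharp threshold at $(m-1)\gamma^2=8\sigma^2\log n$. For random graphs with edge probabilities at most $\rho$, a polynomial-time algorithm achieves (i) and (ii) for the clusters that also satisfy $m^2\gamma^2\gtrsim\rho n$. Up to constants, these are the statistical limit and the best known algorithmic guarantee for equal blocks planted in a constant background. Validity alone suffices to attain both.

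## 1 Introduction

Hierarchical clustering organizes a set of items into nested groups on the basis of pairwise similarities. Dreveton, Grossglauser, Kuroda and Thiran [DGKT25] advocate a target for this task that involves neither a model nor an algorithm: the *finest valid hierarchy*, which consists of all valid clusters. This tree exists for every similarity function, may branch arbitrarily, and is a star when there is nothing to find. They show that single, complete and average linkage all return it after pruning.

Their results concern exact similarities, and validity does not survive noise. In a graph, for example, the only nontrivial valid clusters of the adjacency matrix are connected components that are cliques. Pruned linkage therefore returns a star on every connected graph, however pronounced its communities are. The object of interest is the finest valid hierarchy of the *expected* similarities.

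Recovery guarantees under strong noise typically assume that the expected similarities are constant, or nearly constant, on blocks. This is the assumption that validity was meant to remove. Without it, three difficulties appear. (i) A valid cluster need not be denser than the rest of the data, so it is not found by maximizing density. (ii) The expected matrix may have full rank and cannot be estimated consistently. (iii) The rest of the data may hold exponentially many sets that look like clusters, some of which cross a true cluster and fit the noise better than it does.

This paper shows that these difficulties do not change the recovery thresholds. We construct a tree that contains every valid cluster of size $m$ and margin
$$\gamma\gtrsim\sigma\sqrt{\log n/m}.$$
The condition involves only the cluster itself. Nothing is required of the depth or balance of the hierarchy, or of the similarities between items outside the cluster. Every cluster of our tree also satisfies an averaged form of validity, which coincides with validity in hierarchical block models. When the size $m$ is given, we obtain the optimal constant, and show that a block model is already a worst case.

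This first estimator takes exponential time. For bounded observations with means at most $\rho$, which include sparse graphs, we give a polynomial-time algorithm that succeeds when
$$\gamma\gtrsim\sqrt{\rho\log n/m}+\sqrt{\rho n}/m .$$
This matches, with no logarithmic loss, the guarantee of Chen and Xu [CX16] for equal blocks in a constant background of comparable density. They conjecture that no efficient algorithm does better, even in their model.

**Notations.** The set $\mathcal X$ has $n$ items, and $n$ exceeds an absolute constant. Functions on pairs are symmetric, and we set their diagonal to zero. For such a function, $f(U,U')=\sum_{x\in U,y\in U'}f(x,y)$. For disjoint nonempty sets, $\bar f(U,U')=f(U,U')/(|U||U'|)$. We omit braces around singletons. The operator norm is $\|\cdot\|$. The constants $K,K_0,K_1$ and those in $O(\cdot)$ are absolute.

**Paper Organization.** Section 2 defines the problem. Section 3 presents the estimators and the three theorems. Section 4 discusses earlier work. The longer proofs are in Appendices A to C.

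## 2 Preliminaries and Notations

### 2.1 Valid Clusters and Margins

Two sets *cross* if they intersect and neither contains the other. A *tree* is a family of pairwise non-crossing nonempty subsets of $\mathcal X$ that includes $\mathcal X$ and the singletons. A set $C\subseteq V$ is *nontrivial in $V$* if $2\le|C|<|V|$. A *split* of $C$ is a partition $(I,D)$ of $C$ into two nonempty parts.

**Definition 1 (Margin).** Let $s$ be a real similarity function on $\mathcal X$, and let $C$ be nontrivial in $V\subseteq\mathcal X$. The margin of $C$ in $V$ is
$$\gamma_V(C)=\min_{x\ne y\in C,\ z\in V\setminus C}\big(s(x,y)-s(x,z)\big).$$
We write $\gamma(C)=\gamma_{\mathcal X}(C)$, and call $C$ *valid* if $\gamma(C)>0$.

The valid clusters, together with $\mathcal X$ and the singletons, form the finest valid hierarchy $T^*$ [DGKT25]. Since $T^*$ is a tree, it has fewer than $n$ nontrivial clusters. Deleting items cannot decrease a margin.

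### 2.2 Observation Model

We observe $a=s+w$, where $s$ is fixed and unknown. The variables $w(x,y)$, indexed by unordered pairs, are independent and centered. We consider two models, whose parameter $\sigma$ or $\rho$ is known.

- **(G)** *Sub-Gaussian noise:* $\mathbb Ee^{\lambda w(x,y)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.
- **(B)** *Bounded observations:* $a(x,y)\in[0,1]$ and $s(x,y)\le\rho\le1$. Here we set $\sigma^2=2\rho$.

In model (B), margins are at most $\rho$. Moreover, the inequality in (G) holds for $|\lambda|\le1$, because $e^u\le1+u+u^2$ on $[-1,1]$. By the Chernoff bound, a sum $Z$ of at most $k$ distinct noise variables satisfies
$$\mathbb P(|Z|\ge t)\le2e^{-t^2/(2\sigma^2k)}\tag{1}$$
for all $t>0$ in (G), and for $0<t\le\sigma^2k$ in (B).

### 2.3 Cohesive Clusters

An estimator that finds clusters of small margin cannot promise that its output is exactly valid. Indeed, let $s$ equal $\gamma$ inside $C$ and $0$ elsewhere, and let the noise be Gaussian. Lowering one similarity inside $C$ to $0$ makes $C$ invalid, but changes the law of $a$ by at most $\gamma/\sigma$ in total variation. We therefore express the absence of spurious clusters through averages.

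**Definition 2 (Cohesive Cluster).** A nontrivial set $C\subset\mathcal X$ is *cohesive* if
$$\operatorname{coh}(C):=\min_{(I,D)\text{ split of }C}\bar s(I,D)-\max_{z\notin C}\bar s(C,z)>0 .$$

**Lemma 1.** *Every valid cluster satisfies $\operatorname{coh}(C)\ge\gamma(C)$. If $s$ is an ultrametric similarity, then every cohesive cluster is valid.*

*Proof.* For a split $(I,D)$ and $z\notin C$, averaging the inequalities of Definition 1 gives
$$\bar s(I,D)-\gamma(C)\ge\max\{\bar s(I,z),\bar s(D,z)\}\ge\bar s(C,z).$$
If $s$ is ultrametric, then $s(x,y)=h(\operatorname{lca}_{T^*}(x,y))$ for $x\ne y$, where $h$ decreases towards the root [DGKT25]. Let $C\notin T^*$, and let $u$ be the smallest vertex of $T^*$ containing $C$. Choose $z\in u\setminus C$, and let $I$ be the intersection of $C$ with a child of $u$ that meets $C$. Then $\bar s(I,C\setminus I)=h(u)\le\bar s(C,z)$, so $C$ is not cohesive. ∎

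## 3 Recovery of the Finest Valid Hierarchy

Like the algorithm of [DGKT25], our estimators first generate candidates and then prune them. We begin with the pruning step, which they share.

### 3.1 From Lists to Trees

A *listing rule* assigns to each set $V=\mathcal X\setminus z$ a family $\mathcal L(V)$ of at most $n^4$ subsets of $V$. It may use only the observations within $V$ and independent random bits. We always include $V$ and its singletons in $\mathcal L(V)$. A set $C$ is *listed* if
$$C\setminus z\in\mathcal L(\mathcal X\setminus z)\qquad\text{for every }z\in\mathcal X .$$
A listed set cannot be fitted to the noise on any one item, since it is also found without that item. Put $\delta(C)=20\sigma\sqrt{\log n/|C|}$.

**Algorithm 1 (Leave-One-Out Pruning).**

1. Let $\mathcal F$ be the family of nontrivial listed sets. In model (B), remove those with $\sigma^2|C|<25\log n$.
2. Let $\varphi(C)$ be the minimum of $\bar a(I,D)$ over the splits of $C$. Keep $C\in\mathcal F$ if
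$$\varphi(C)-\max_{z\notin C}\bar a(C,z)>2\delta(C),\tag{2}$$
and if, for every $C'\in\mathcal F$ that crosses $C$,
$$\bar a(C\cap C',C\setminus C')-\delta(C)>\bar a(C\cap C',C'\setminus C)-\delta(C').\tag{3}$$
3. Return the kept sets, $\mathcal X$, and the singletons.

The *spectral variant*, used in model (B), replaces $\varphi(C)$ by
$$\frac1{|C|}\min\Big\{\sum_{\{x,y\}\subseteq C}a(x,y)(u_x-u_y)^2\ :\ u\in\mathbb R^C,\ \|u\|_2=1,\ \sum_xu_x=0\Big\}.\tag{4}$$
This is an eigenvalue computation. As $|\mathcal F|\le2n^4$, the variant runs in polynomial time given the lists.

**Lemma 2.** *Algorithm 1 always returns a tree. With probability $1-O(n^{-2})$, every nontrivial cluster of this tree is cohesive, and the tree contains every listed set with $\gamma(C)>4\delta(C)$. The same holds for the spectral variant, with the condition $\gamma(C)>4\delta(C)+\|w\|/|C|$.*

The proof is in Appendix A. It remains to design listing rules.

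### 3.2 Recovery at the Statistical Threshold

Consider two crossing sets of equal size. Their common items can tell which of the two they prefer, but their evidence is too weak to withstand a union bound over all rivals. We therefore give each rival a prior weight, computed by the same procedure after the common items have been deleted.

**Definition 3 (Rival Score).** Fix $\lambda>0$. For nonempty $C\subseteq V\subseteq\mathcal X$, define by induction on $|C|$
$$R_V(C)=1+\sum_{C'}\frac{R_{V\setminus I}(C\setminus I)}{R_{V\setminus I}(C'\setminus I)}\,\exp\Big(\lambda\big[a(I,C'\setminus I)-a(I,C\setminus I)\big]\Big).\tag{5}$$
The sum runs over the sets $C'\subseteq V$ of size $|C|$ that cross $C$, and $I=C\cap C'$.

Singletons have score $1$, and $R_V$ depends only on the observations within $V$. Whatever the data, few sets have a small score.

**Lemma 3.** *For all $V$, $m$ and $x\in V$,*
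$$\sum_{C\ni x,\ |C|=m}\frac1{R_V(C)}\le1 .$$
*Hence $\sum_{|C|=m}1/R_V(C)\le n/m$, and the $m$-sets with $R_V(C)<2$ are pairwise disjoint.*

*Proof.* Let $q(C,C')$ be the summand in (5), and put $q(C,C)=1$. Then $q(C,C')q(C',C)=1$. Write $u_C=1/R_V(C)$, and let all sums run over the $m$-sets containing $x$. Any two of these sets cross, so
$$\sum_Cu_C=\sum_Cu_C^2R_V(C)\ge\sum_{C,C'}\frac{u_C^2\,q(C,C')+u_{C'}^2\,q(C',C)}2\ge\Big(\sum_Cu_C\Big)^2 .$$
This proves the inequality and the disjointness. Summing over $x$ gives the bound $n/m$. ∎

A valid cluster of sufficient margin, on the other hand, has a score close to $1$.

**Lemma 4.** *Let $\varepsilon>0$ satisfy $n^{\varepsilon/8}\ge90$, and let $m\ge2$. Define $\gamma>0$ by $(m-1)\gamma^2=(8+\varepsilon)\sigma^2\log n$, and take $\lambda=\gamma/(2\sigma^2)$. If $|C|=m$ and $\gamma_V(C)\ge\gamma$, then*
$$\mathbb P\big(R_V(C)\ge2\big)\le4000\,\frac mn\,n^{-\varepsilon/4}.$$

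*Proof sketch.* The exponential in (5) is independent of the ratio before it. By Lemma 3, the rivals that share a given $I$ have total weight at most $n$, however many there are. This gives a recursion for the expected score, whose solution is a sum over the partitions of $C$. Appendix B.1 contains the full proof. ∎

**Theorem 1 (Recovery at All Scales).** *In models (G) and (B), there is an estimator $\hat T$ that always returns a tree and satisfies the following for every $s$, with probability $1-O(n^{-2})$.*

1. *$\hat T$ contains every $C$ with $\gamma(C)\ge100\,\sigma\sqrt{\log n/|C|}$.*
2. *Every nontrivial cluster of $\hat T$ is cohesive.*

*Proof.* For each $m\ge2$, put in $\mathcal L(V)$ the $m$-sets of score less than $2$, where $\lambda$ is chosen as in Lemma 4 with $\varepsilon=20$. By Lemma 3, this is a listing rule. Apply Algorithm 1.

Let $C$ satisfy the margin condition, and let $z\in\mathcal X$. If $C\setminus z$ is trivial in $\mathcal X\setminus z$, it is in the list. Otherwise, its size $m$ satisfies $m-1\ge|C|/3$ and its margin is at least $\gamma(C)$. By Lemma 4, it is then missed with probability at most $4000n^{-5}$. There are fewer than $n^2$ pairs $(C,z)$, and $\gamma(C)>4\delta(C)$, so Lemma 2 concludes. ∎

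The rate in Theorem 1 is optimal, and the rival score attains the optimal constant at each size.

**Theorem 2 (Sharp Threshold).** *Fix $0<\varepsilon<8$, and let $m=m(n)$ satisfy $2\le m\le n/2$.*

1. *In models (G) and (B), there is a tree-valued estimator that, for every $s$, contains all valid clusters of size $m$ with $(m-1)\gamma(C)^2\ge(8+\varepsilon)\sigma^2\log n$, with probability at least $1-4000n^{-\varepsilon/4}$ for large $n$.*
2. *Let the noise be $\mathcal N(0,\sigma^2)$. For every tree-valued estimator, there is a two-valued $s$ for which the tree contains all valid clusters of size $m$ with $(m-1)\gamma(C)^2\ge(8-\varepsilon)\sigma^2\log n$ only with probability $o(1)$.*

*Proof.* For the first part, return the $m$-sets with $R_{\mathcal X}(C)<2$, together with $\mathcal X$ and the singletons. This is a tree by Lemma 3. There are at most $n/m$ valid clusters of size $m$, and Lemma 4 applies to each one that meets the margin condition. The second part is proved in Appendix B.2. ∎

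### 3.3 Recovery in Polynomial Time

In this section we work in model (B) and fix $V=\mathcal X\setminus z$. We first locate each cluster roughly, and then identify it exactly. Call $B\subseteq V$ an *anchor* of an $m$-set $C$ if
$$|B\cap C|\ge m/5\qquad\text{and}\qquad|B\setminus C|\le m/50 .$$

#### 3.3.1 Finding Anchors

The next algorithm reads the pairs in random order. At each step, every item $x$ predicts which of its unread partners belong to its cluster. A matrix $G$ records how much any set of items would have gained by predicting each other instead. We write $e_x$ for the standard basis vectors.

**Algorithm 2 (Online Anchors).** The input is $V$ and a size $m$. Set $\mu=(m-1)/(|V|-1)$, $\alpha=4\sqrt\rho$ and $G=0$. Order the $M=\binom{|V|}2$ pairs uniformly at random, and orient each by a fair coin. Repeat $J=\lfloor M/2\rfloor$ times:

1. Let $H=\alpha(\zeta\,\mathrm{Id}-G)^{-1}$, where $\zeta>\lambda_{\max}(G)$ is the unique value with $\operatorname{tr}H^2=1$. Put $Y=H^2$ and $\Lambda=\{x:H_{xx}\le\sqrt\rho\}$.
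2. For each $x\in\Lambda$:
   - let $U_x$ be the set of $y\in\Lambda\setminus x$ such that $\{x,y\}$ is unread;
   - let $P_{xy}$ be the point of $[0,1]$ nearest to $Y_{xy}/Y_{xx}$;
   - put $\theta_x=\rho$ if $\sum_{y\in U_x}(P_{xy}-\mu)\ge0$, and $\theta_x=0$ otherwise;
   - output the set $\{y\in U_x:P_{xy}\ge1/2\}$.
3. Read the next oriented pair $(x,y)$. If $x,y\in\Lambda$, put $b=a(x,y)-\theta_x$ and $f=e_y-P_{xy}e_x$. If moreover $b\,e_x^\top Yf\le0$, add $r=\frac b2(e_xf^\top+fe_x^\top)$ to $G$.

**Lemma 5.** *There is a constant $K_1$ with the following property. If $|C|=m$ and*
$$m\,\gamma_V(C)\ge K_1\tau,\qquad\text{where }\tau=\sqrt{\rho n}+\sqrt{\rho m\log n},$$
*then Algorithm 2 outputs an anchor of $C$ with probability $1-O(n^{-10})$.*

*Proof sketch.* Every update satisfies $\operatorname{tr}(Yr)\le0$, and a potential argument gives $\lambda_{\max}(G)=O(\tau)$ for every $s$. As long as the items of $C$ predict badly, the quadratic form of $G$ at the indicator of $C$ has a positive drift. If this lasted until the end, $\lambda_{\max}(G)$ would be of order at least $m\gamma_V(C)$. Appendix C contains the full proof. ∎

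#### 3.3.2 From Anchors to Clusters

Averaging the rows of an anchor does not identify $C$, because the outsiders in the anchor may bias the averages by much more than the margin. We instead use a convex relaxation of the comparison between rivals. Given $B$ and $m$, let $\mathcal K$ be the set of positive semidefinite matrices $Q$ indexed by $V$ such that, for all $x,y$,
$$\operatorname{tr}Q=m,\qquad0\le Q_{xy}\le Q_{xx},\qquad\sum_{y\in V}Q_{xy}=mQ_{xx},\qquad\sum_{y\in B}Q_{xy}\ge\frac m5Q_{xx}.$$
On $\mathcal K$, consider the zero-sum game with payoff
$$\psi(Q,Q')=\sum_{x,y}a(x,y)\big(Q_{xy}Q'_{xx}-Q_{xx}Q'_{xy}\big).$$
The payoff is bilinear and antisymmetric. If $\mathcal K\ne\emptyset$, the minimax theorem gives an *optimal strategy* $\hat Q\in\mathcal K$, which satisfies $\psi(Q,\hat Q)\le0$ for all $Q\in\mathcal K$.

**Lemma 6.** *Let $B$ be an anchor of an $m$-set $C$ with indicator vector $c$ and margin $\gamma=\gamma_V(C)>0$. Put $\nu=\|w\|+\max_y|w(C,y)|$, and assume $m\gamma\ge24\nu$. Then $cc^\top\in\mathcal K$, and every $Q\in\mathcal K$ satisfies*
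$$\psi(cc^\top,Q)\ge\frac{m\gamma}{24}\sum_y|Q_{yy}-c_y|.\tag{6}$$
*In particular, every optimal strategy has diagonal $c$.*

*Proof.* We have $cc^\top\in\mathcal K$ because $|B\cap C|\ge m/5$. Put $\Delta=\sum_{y\notin C}Q_{yy}$. We treat separately the contributions of $s$ and $w$ to
$$\psi(cc^\top,Q)=\sum_{x\in C}\sum_ya(x,y)\,(c_yQ_{xx}-Q_{xy}).$$

Fix $x\in C$. The coefficients $c_yQ_{xx}-Q_{xy}$ sum to zero and vanish at $y=x$. They are nonnegative on $C$ and nonpositive outside $C$. The contribution of $s$ is therefore at least $\gamma\sum_{y\notin C}\sum_{x\in C}Q_{xy}$. For each $y$,
$$\sum_{x\in C}Q_{xy}\ge\sum_{x\in B}Q_{xy}-|B\setminus C|\,Q_{yy}\ge\frac m6Q_{yy}.$$
Hence this contribution is at least $m\gamma\Delta/6$.

Now write $Q_{xy}=\langle v_x,v_y\rangle$ and $v_0=\frac1m\sum_yv_y$. The constraints give $\langle v_x,v_0\rangle=Q_{xx}$ and $\|v_0\|_2=1$. The vectors $d_y=c_yv_0-v_y$ thus satisfy
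$$\|d_y\|_2^2=|\langle v_0,d_y\rangle|=|Q_{yy}-c_y|,\qquad\sum_y\|d_y\|_2^2=2\Delta .$$
For $x\in C$, we have $c_yQ_{xx}-Q_{xy}=\langle v_0-d_x,d_y\rangle$. The contribution of $w$ is therefore
$$\sum_yw(C,y)\langle v_0,d_y\rangle-\sum_{x\in C}\sum_yw(x,y)\langle d_x,d_y\rangle\ge-2\nu\Delta .$$
The total is at least $m\gamma\Delta/12$, which is (6). ∎

We also need a bound of Bandeira and van Handel [BvH16, Corollary 3.12 and Remark 3.13]. A symmetric $n\times n$ matrix $w$ with independent centered entries in $[-1,1]$, of variance at most $\rho$, satisfies $\mathbb P(\|w\|\ge5\sqrt{\rho n}+t)\le ne^{-t^2/K_0}$ for all $t\ge0$. Consequently, if $\rho n\ge\log n$, then
$$\|w\|=O(\sqrt{\rho n})\quad\text{with probability at least }1-n^{-10}.\tag{7}$$

**Theorem 3 (Recovery in Polynomial Time).** *In model (B), there are a constant $K$ and a randomized polynomial-time algorithm that always returns a tree $\hat T$ and satisfies the following for every $s$, with probability $1-O(n^{-2})$.*

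1. *$\hat T$ contains every $C$ with*
$$\gamma(C)\ge K\left(\sqrt{\frac{\rho\log n}{|C|}}+\frac{\sqrt{\rho n}}{|C|}\right).\tag{8}$$
2. *Every nontrivial cluster of $\hat T$ is cohesive.*

*Proof.* Run Algorithm 2 on $V$ for each size $m$. For each output $B$ with $\mathcal K\neq\emptyset$, compute an optimal strategy $\hat Q$, and add $\{x:\hat Q_{xx}>1/2\}$ to $\mathcal L(V)$. There are at most $n^4/4$ outputs, so this is a listing rule. Apply the spectral variant of Algorithm 1. Part 2 follows from Lemma 2.

Let $C$ satisfy (8) with $K$ large. Since $\gamma(C)\le\rho$, we have $\rho|C|\ge K^2\log n$, so (7) applies. For each $z$, the set $C\setminus z$ either equals $\mathcal X\setminus z$ or satisfies the hypothesis of Lemma 5. In the latter case, (1) and (7) give $\nu=O(\tau)$ with probability $1-O(n^{-10})$. Lemmas 5 and 6 then place $C\setminus z$ in its list. A union bound over the fewer than $n^2$ pairs $(C,z)$ shows that all these clusters are listed. Finally, (7) and (8) give $\gamma(C)>4\delta(C)+\|w\|/|C|$, so Lemma 2 proves part 1. ∎

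The algorithm consists of polynomially many eigenvalue computations and convex programs over semidefinite sets. As usual, these are solved to inverse-polynomial accuracy. Inequality (6) shows that an approximately optimal strategy rounds to the same set.

### 3.4 Consequences of Theorems 1 to 3

**Hierarchical block models.** If $s$ is ultrametric, Lemma 1 shows that the estimators of Theorems 1 and 3 satisfy $\hat T\subseteq T^*$ with high probability. They report no false cluster, even when parts of $T^*$ are too faint to be found. If every nontrivial vertex meets the margin condition, then $\hat T=T^*$, whatever the depth, degrees and imbalance of the tree. If $s$ is constant, as in an Erdős–Rényi graph, they return the star tree.

**Optimality in graphs.** Consider blocks of size $m$ and density $p$ in a background of density $q$, with $q\asymp p\le1/2$. Chen and Xu [CX16] show that the statistical limit is $m(p-q)^2\asymp p\log n$, which Theorem 1 matches. Their polynomial-time guarantee is (8) with $\rho=p$, up to constants.

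For $|C|\ge n/\log n$, the first term of (8) dominates, so Theorem 3 is statistically optimal. For margin $1/2$ and $\rho=1$, condition (8) reads $|C|\gtrsim\sqrt n$. Reaching $o(\sqrt n)$ would break the planted clique barrier, because a tree has fewer than $2n$ vertices to inspect. At intermediate sizes, the necessity of the second term is a conjecture, supported by low-degree lower bounds [SW22].

## 4 Discussion and Related Work

### 4.1 Valid Clusters and Noisy Hierarchies

**Exact similarities.** Valid clusters go back to Apresjan [Apr66]. Their relation to linkage was studied in [BB01, BBV08, DGKT25], and their axiomatic properties in [KDGT26]. Cohesion is similar in spirit to the averaged stability conditions of [BB01, BBV08].

**Planted hierarchies.** Recovery under independent noise has been analyzed for spectral and linkage methods [BXKS11, GPL19, LLB+22, DKGT23], and sharp limits are known for one hidden community in a homogeneous background [HWX17]. These works assume a block structure for the whole expected matrix. Theorems 1 to 3 need only inequalities within the rows of the cluster being recovered.

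**Corrupted similarities.** Eriksson et al. [EDSN11] assume a fully valid binary tree and allow a random fraction of the similarities to be wrong. Balcan, Liang and Gupta [BLG14] assume that most of the observed nearest neighbors of a typical item lie in its cluster. In our regime, almost all of them may lie outside it.

### 4.2 Semi-Random and Online Perspectives

**Semi-random cliques.** In the model of Feige and Kilian [FK01], an adversary chooses the graph outside a planted clique *after* seeing the random edges. Efficient algorithms return a short list containing the clique at sizes $\tilde O(n^{2/3})$ [CSV17], $n^{1/2+\varepsilon}$ [BKS23] and $O(\sqrt n\log^2n)$ [BBKS24]; the first and last of these do not allow deletions across the cut. Steinhardt [Ste17] shows that lists of size $O(n/m)$ are impossible for $m=o(\sqrt n)$.

Our function $s$ is fixed *before* the noise, a case that [BKS23] remark is easier, so our results do not apply to the adaptive model. Theorem 1 quantifies the difference: in our setting, clusters of constant margin and size $\Theta(\log n)$ can be placed exactly in one tree.

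**Origin of the techniques.** Algorithm 2 draws on online matrix prediction [HKS12], which was linked to planted subgraph problems in [ACLR15]. Its potential is the $\ell_{1/2}$ regularizer of [ALO15], and its ratio rule is modeled on sleeping experts [BM07]. Leave-one-out arguments are common in community detection [GMZZ17]. To our knowledge, the rival score and the rounding game are new.

**Open questions.** Theorem 2 gives the sharp constant for one size at a time, and we have not determined the best constant in Theorem 1. The running time in Theorem 3 is a polynomial of high degree, and a practical algorithm with the same guarantee remains to be found.

## A Proof of Lemma 2

**Step 1. The output is a tree.** If $C$ and $C'$ cross, inequality (3) cannot hold for both $(C,C')$ and $(C',C)$. At most one of the two sets is kept.

**Step 2. Noise on listed sets.** We claim that, with probability $1-O(n^{-2})$, every $C\in\mathcal F$ of size $m$ satisfies
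$$|w(C,z)|\le5\sigma\sqrt{m\log n}\quad(z\in\mathcal X),\qquad|w(D,D)|\le5|D|\sigma\sqrt{m\log n}\quad(D\subseteq C).\tag{9}$$
In model (B), the condition $\sigma^2m\ge25\log n$ justifies both uses of (1) below.

For the first bound, fix $z$ and condition on $\mathcal L(\mathcal X\setminus z)$, which is independent of the variables $w(\cdot,z)$. Every listed set equals $U$ or $U\cup z$ for some $U$ in this list, and $w(C,z)=w(U,z)$. By (1), each of these at most $2n^4$ sets, if its size is allowed, violates the bound with probability at most $2n^{-12.5}$. We then sum over $z$.

For the second bound, fix an allowed size $m$ and any set $D\subseteq\mathcal X$ of size $p\le m$. The variable $w(D,D)/2$ is a sum of at most $pm/2$ noise variables. By (1), the bound fails with probability at most $2n^{-6.25p}$. Summing over $m$, $p$ and the at most $n^p$ sets $D$ proves the claim.

Assume (9) from now on. For a split $(I,D)$ of $C\in\mathcal F$ with $|D|\le|I|$, we have $w(I,D)=\sum_{y\in D}w(C,y)-w(D,D)$ and $|I|\ge m/2$. Hence every split and every $z\notin C$ satisfy
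$$|\bar w(I,D)|\le\delta(C),\qquad|\bar w(C,z)|\le\delta(C)/4 .\tag{10}$$

**Step 3. The two tests.** By (10), the left side of (2) is within $2\delta(C)$ of $\operatorname{coh}(C)$. Every kept set is therefore cohesive.

Let $C$ be listed with $\gamma(C)>4\delta(C)$. In model (B), the bound $\gamma(C)\le\sigma^2/2$ implies $\sigma^2|C|\ge25\log n$, so $C\in\mathcal F$. By Lemma 1, $C$ satisfies (2). Let $C'\in\mathcal F$ cross $C$, and put $I=C\cap C'$. Then $(I,C\setminus I)$ is a split of $C$ and $(I,C'\setminus I)$ is a split of $C'$. By (10),
$$\bar a(I,C\setminus I)-\bar a(I,C'\setminus I)\ge\gamma(C)-\delta(C)-\delta(C')>\delta(C)-\delta(C').$$
Thus (3) holds, and $C$ is kept.

**Step 4. The spectral variant.** Taking $u$ proportional to the centered indicator of $I$ shows that (4) is at most $\varphi(C)$. Kept sets therefore remain cohesive. It remains to verify (2) under the stronger margin condition.

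Let $u$ be admissible in (4). The sum of $(u_x-u_y)^2$ over all pairs of $C$ equals $m$. Over the pairs inside a subset, it is at most the size of that subset. Hence the pairs that meet a set $W\subseteq C$ contribute at least $|W|$.

Fix $z\notin C$, and put $W_t=\{x\in C:s(x,z)>t\}$. For distinct $x,y\in C$,
$$s(x,y)\ge\gamma(C)+\max\{s(x,z),s(y,z)\}=\gamma(C)+\int_0^\infty\mathbf 1\big(\{x,y\}\cap W_t\ne\emptyset\big)\,dt .$$
It follows that
$$\sum_{\{x,y\}\subseteq C}s(x,y)(u_x-u_y)^2\ge m\gamma(C)+\int_0^\infty|W_t|\,dt=m\gamma(C)+s(C,z).$$
The same sum for $w$ equals $\sum_xw(C,x)u_x^2-u^\top wu$, which is at least $-m\delta(C)/4-\|w\|$ by (9). The left side of (2) is thus at least $\gamma(C)-\delta(C)/2-\|w\|/m$, and this exceeds $2\delta(C)$. ∎

## B Proofs for Section 3.2

### B.1 Proof of Lemma 4

**Step 1. A sum over partitions.** Put $\kappa=\gamma^2/(4\sigma^2)$. For a partition $\pi$ of a $j$-set, let $\operatorname{cut}(\pi)$ count the pairs whose items lie in different blocks. Define $F_0=1$ and
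$$F_j=\sum_\pi e^{-\kappa\operatorname{cut}(\pi)}\prod_{A\in\pi}\frac n{|A|}.$$
Multiplying each term by $1=\sum_{A\in\pi}|A|/j$ and separating the block $A$ gives
$$F_j=\frac nj\sum_{p=0}^{j-1}\binom jpe^{-\kappa p(j-p)}F_p .\tag{11}$$

**Step 2. The expected score.** We show by induction on $j$ that $\mathbb ER_V(C)\le(j/n)F_j$ for every $V$ and every $j$-set $C$ of margin at least $\gamma$ in $V$. For $j=1$ no margin is required, and both sides equal $1$.

Consider a term of (5) with $|C\setminus I|=p$. Its exponent is $\lambda$ times a signed sum of $2p(j-p)$ distinct observations, and this sum has mean at most $-\gamma p(j-p)$. Each of these pairs meets $I$, so the exponential is independent of the observations within $V\setminus I$. Its expectation is at most
$$\exp\big((-\lambda\gamma+\lambda^2\sigma^2)\,p(j-p)\big)=e^{-\kappa p(j-p)} .$$
This also holds in model (B), where $\lambda\le1/4$.

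For fixed $I$, Lemma 3 gives $\sum_{C'}1/R_{V\setminus I}(C'\setminus I)\le n/p$. The induction hypothesis applies to $C\setminus I$ in $V\setminus I$. Using (11), we obtain
$$\mathbb ER_V(C)\le1+\sum_{p=1}^{j-1}\binom jpe^{-\kappa p(j-p)}\,\frac np\cdot\frac pnF_p=\frac jnF_j .$$

**Step 3. Bounding $F_m$.** Put $h_b=b(m-b)/(m-1)$. Since $\operatorname{cut}(\pi)=\frac12\sum_{A\in\pi}|A|(m-|A|)$, each term of $F_m$ is a product over the blocks of $\pi$. A block of size $b$ has weight $(n/b)\,n^{-(1+\varepsilon/8)h_b}$. The partition with one block contributes $n/m$.

Let $1\le b<m$ and $i=\min\{b,m-b\}$. Then $h_b\ge\max\{1,i/2\}$. Concavity of the logarithm gives $i\ge m^{(i-1)/(m-1)}$, whence
$$\binom mb\le\Big(\frac{em}i\Big)^i\le e^im^{h_b}\le(e^2m)^{h_b}.$$
Put $\xi=e^2n^{-\varepsilon/8}$, so that $\xi\le1/12$. The total weight of the proper subsets containing a given item is
$$\sum_{b=1}^{m-1}\frac nm\binom mbn^{-(1+\varepsilon/8)h_b}\le\sum_{b=1}^{m-1}\Big(\frac mn\Big)^{h_b-1}\xi^{h_b}\le2\Big(\xi+\sum_{i\ge2}\xi^{i/2}\Big)\le6\xi .$$
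A partition can be built by repeatedly choosing the block of the first uncovered item. The partitions with $k\ge2$ blocks therefore contribute at most $(6\xi)^k$. Thus $F_m\le n/m+72\xi^2$, and
$$\mathbb E[R_V(C)-1]\le72e^4\,\frac mn\,n^{-\varepsilon/4}.$$
Since $R_V(C)\ge1$ and $72e^4<4000$, Markov's inequality concludes. ∎

### B.2 Proof of Theorem 2, Part 2

Define $\gamma>0$ by $(m-1)\gamma^2=(8-\varepsilon)\sigma^2\log n$, and put $k=\lfloor n/(2m)\rfloor$. Let $\omega$ be uniform on the set $\Omega$ of families of $k$ disjoint $m$-sets. Let $s$ equal $\gamma$ inside each member of $\omega$, and $0$ elsewhere. Each member has margin $\gamma$, and together they cover between $n/4$ and $n/2$ items. Write $p_\omega$ for the density of $a$. It suffices to show that $\mathbb P(\omega\subseteq\hat T)\to0$, uniformly over deterministic estimators.

**Step 1. A more likely neighbor.** A *swap* replaces one member $C$ of $\omega$ by $(C\setminus y)\cup z$, where $y\in C$ and $z$ is uncovered. Its log-likelihood ratio against $\omega$ is $\beta(Z_{y,z}-Z_y-\beta)$, where
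$$\beta=\sqrt{(8-\varepsilon)\log n},\qquad Z_y=\frac{w(C\setminus y,y)}{\sigma\sqrt{m-1}},\qquad Z_{y,z}=\frac{w(C\setminus y,z)}{\sigma\sqrt{m-1}} .$$
The $Z_y$ are standard Gaussian. They are independent across clusters and have correlation $\eta=1/(m-1)$ within a cluster.

With probability $1-o(1)$, we have $\min_yZ_y\le-(1-o(1))\sqrt{2\log n}$. If $m\le\log n$, this follows by taking one item from each of the $k\ge n/(4\log n)$ clusters. If $m>\log n$, represent $Z_y$ in law as $\sqrt\eta\,g_C+\sqrt{1-\eta}\,g_y$ with independent standard Gaussians, and take the item that minimizes $g_y$.

Given the noise within the clusters, fix $y$ minimizing $Z_y$. The $Z_{y,z}$ are then at least $n/2$ independent standard Gaussians, so their maximum is at least $(1-o(1))\sqrt{2\log n}$ with probability $1-o(1)$. Let $\omega'=\omega'(\omega,a)$ be the most likely swap. Since $\sqrt{8-\varepsilon}<2\sqrt2$, we have $p_{\omega'}(a)\ge p_\omega(a)\log n$ with probability $1-o(1)$.

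**Step 2. Counting.** For fixed $a$, the map $\omega\mapsto\omega'$ is at most two-to-one on the families contained in $\hat T(a)$. Indeed, the swapped set crosses $C$, so it is the unique member of $\omega'$ outside $\hat T(a)$. The $m$-sets of a tree are disjoint, so at most two of them share $m-1$ items with it. Therefore
$$\mathbb P(\omega\subseteq\hat T)\le o(1)+\frac1{|\Omega|\log n}\int\sum_{\omega\subseteq\hat T(a)}p_{\omega'}(a)\,da\le o(1)+\frac2{\log n}.\qquad∎$$

## C Proof of Lemma 5

**Step 1. Setting and notation.** Let $c$ be the indicator vector of $C$, and let $\gamma=\gamma_V(C)$. We take $K_1=40000$. Since $\gamma\le\rho$, the hypothesis gives $\rho m\ge K_1^2\log n$. In particular,
$$\rho n\ge1,\qquad1/\rho\le m/12,\qquad10\log n\le\sqrt{\rho m\log n}\le m .$$
At every step, $\operatorname{tr}H^2=1$ implies $\operatorname{tr}H\le\sqrt n$ and $|V\setminus\Lambda|\le1/\rho$.

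Let $\mathbb E_t$ denote expectation given the oriented pairs and the observations read before step $t$. The pair read at step $t$ is uniform among $M_t$ oriented pairs, where $M\le M_t\le2M\le5J$. Given the past and this pair $(x,y)$, the observation still has mean $s(x,y)$. If $x,y\in\Lambda$, then $|b|\le1$, and the conditional mean of $b^2$ is at most $\rho+\rho^2\le2\rho$.

**Step 2. The matrix $G$ stays small.** Consider the potential
$$\Phi(G)=\min_{\zeta>\lambda_{\max}(G)}\Big\{\zeta+\alpha^2\operatorname{tr}(\zeta\,\mathrm{Id}-G)^{-1}\Big\}.$$
The minimizer is the value of $\zeta$ used by the algorithm. Moreover, $\lambda_{\max}(G)\le\Phi(G)$ and $\Phi(0)=2\alpha\sqrt{|V|}\le8\sqrt{\rho n}$.

Suppose that $r$ is added to $G$, and put $E=H^{1/2}rH^{1/2}/\alpha$. Since $x,y\in\Lambda$,
$$\|E\|\le\frac{\|H^{1/2}e_x\|_2\,\|H^{1/2}f\|_2}\alpha\le\frac{2\sqrt\rho}\alpha=\frac12 .$$
The current $\zeta$ is thus admissible for $G+r$, and $(\mathrm{Id}-E)^{-1}\preceq\mathrm{Id}+E+2E^2$. Hence
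$$\Phi(G+r)\le\zeta+\alpha\operatorname{tr}\big(H(\mathrm{Id}-E)^{-1}\big)\le\Phi(G)+\operatorname{tr}(Yr)+\frac2\alpha\|H^{1/2}rH\|_F^2 .$$
The update rule ensures that $\operatorname{tr}(Yr)=b\,e_x^\top Yf\le0$. Using $P_{xy}^2Y_{xx}\le Y_{xy}^2/Y_{xx}\le Y_{yy}$, we also have
$$\|H^{1/2}rH\|_F^2\le\frac{b^2}2\big(H_{xx}\,f^\top Yf+Y_{xx}\,f^\top Hf\big)\le b^2\big(3H_{xx}Y_{yy}+H_{yy}Y_{xx}\big).$$
Step $t$ therefore increases $\Phi$ by at most
$$u_t=\mathbf 1(x,y\in\Lambda)\,\frac{b^2\,(3H_{xx}Y_{yy}+H_{yy}Y_{xx})}{2\sqrt\rho}.$$
We have $0\le u_t\le3/2$, and Step 1 gives $\mathbb E_tu_t\le4\sqrt{\rho n}/M$. As $e^u\le1+3u$ on $[0,3/2]$, it follows that $\mathbb E\exp(\sum_tu_t)\le\exp(6\sqrt{\rho n})$. With probability at least $1-n^{-10}$, the final matrix thus satisfies
$$\lambda_{\max}(G)\le14\sqrt{\rho n}+10\log n\le14\tau .\tag{12}$$

**Step 3. Some item of $C$ has little to gain.** Put $g_t=\mathbf 1(x,y\in\Lambda)\,b\,c_x(c_y-P_{xy})$. If an update is made, then $g_t=c^\top rc$. If $x,y\in\Lambda$ and no update is made, then $b(Y_{xy}-P_{xy}Y_{xx})>0$. This forces either $P_{xy}=0$ and $b<0$, or $P_{xy}=1$ and $b>0$. In both cases $g_t\le0$. By (12),
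$$\sum_tg_t\le c^\top Gc\le14m\tau .$$

Next, $|g_t|\le1$ and $\mathbb E_tg_t^2\le2\rho mn/M$. With $\eta=(\rho n)^{-1/2}\le1$, we have $\mathbb E_te^{-\eta g_t}\le\exp(-\eta\mathbb E_tg_t+\eta^2\mathbb E_tg_t^2)$. Markov's inequality for the corresponding supermartingale gives, with probability at least $1-n^{-10}$,
$$\sum_t\mathbb E_tg_t\le\sum_tg_t+\eta\rho mn+\frac{10\log n}\eta .$$
On both events, $\sum_t\mathbb E_tg_t\le16m\tau$. Now
$$\mathbb E_tg_t=\frac1{M_t}\sum_{x\in C\cap\Lambda}S_x,\qquad\text{where }S_x=\sum_{y\in U_x}\big(s(x,y)-\theta_x\big)(c_y-P_{xy}).$$
Since $M_t\le5J$, there is a step at which $\sum_{x\in C\cap\Lambda}S_x\le80m\tau$. Since $|C\cap\Lambda|\ge m/2$, some $x\in C\cap\Lambda$ satisfies, at that step,
$$S_x\le160\tau .\tag{13}$$

**Step 4. The unread pairs are representative.** By Hoeffding's inequality [Hoe63], a hypergeometric variable with $m-1$ draws deviates from its mean by more than $3\sqrt{m\log n}$ with probability at most $2n^{-18}$. For each $x\in C$, we apply this to two kinds of counts:

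- for each $j$, the number of items of $C$ among the last $j$ partners of $x$ in the random order, whose mean is $j\mu$;
- the number of $y\in C\setminus x$ such that $\{x,y\}$ is never read, whose mean is at least $(m-1)/2$.

The set $U_x$ is obtained from the unread partners of $x$ by removing at most $1/\rho$ items. Thus, with probability $1-O(n^{-16})$, at every step and for every $x\in C\cap\Lambda$,
$$\Big|\sum_{y\in U_x}(c_y-\mu)\Big|\le3\sqrt{m\log n}+\frac1\rho\le\frac{4\tau}\rho,\qquad|U_x\cap C|\ge\frac m3-\frac1\rho\ge\frac m4 .\tag{14}$$

**Step 5. The prediction is an anchor.** Take the step and the item $x$ from (13). Put $\theta^*=\max_{y\in V\setminus C}s(x,y)+\gamma/2$, which lies in $[0,\rho]$. By the definition of the margin, every $y\in U_x$ satisfies
$$\big(s(x,y)-\theta^*\big)(c_y-P_{xy})\ge\frac\gamma2\,|c_y-P_{xy}| .$$
With all sums taken over $y\in U_x$, we can write
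$$S_x=\sum\big(s(x,y)-\theta^*\big)(c_y-P_{xy})+(\theta_x-\theta^*)\sum(P_{xy}-\mu)-(\theta_x-\theta^*)\sum(c_y-\mu).$$
The middle term is nonnegative by the choice of $\theta_x$. The last term is at most $4\tau$ in absolute value by (14). Hence (13) gives
$$\sum_{y\in U_x}|c_y-P_{xy}|\le\frac{328\,\tau}\gamma\le\frac m{100}.$$
The set $B=\{y\in U_x:P_{xy}\ge1/2\}$ therefore differs from $U_x\cap C$ in at most $m/50$ items. Thus $|B\setminus C|\le m/50$, and (14) gives $|B\cap C|\ge m/4-m/50\ge m/5$. The algorithm outputs this anchor. ∎
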